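# A Global Convergence Criterion and a Sharp Parameter Threshold for the SAA Nonlinear Lagrange Algorithm on Compact Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sample average approximation nonlinear Lagrange algorithm of He, Nie, and Wang is studied for continuous stochastic minimax problems on a compact set. It is proven that the underlying iteration with controlling parameter $t$ converges from every initial multiplier, for all constant shifts of the component functions, if and only if the subproblem with parameter $2t$ always has a unique solution. Under this condition, the sampled algorithm converges with probability one from every positive multiplier, however the sample size $N$ and the iteration number $k$ tend to infinity. With Lipschitz continuity and uniform quadratic growth, the value error and the squared solution error are $O(1/k+e_N)$ for all $k$ and $N$, where $e_N$ is the uniform sampling error. The same conclusions hold on a small ball around a Kuhn-Tucker point at which every multiplier satisfies the strong second-order condition, provided that $t$ is below an explicit threshold. Examples show that the threshold and both exponents in the bound cannot be improved in general.

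## 1. Introduction

We are concerned with the stochastic minimax problem

$$\min_{x\in X}F(x),\qquad F(x)=\max_{i\in I}g_i(x),\qquad g_i(x)=\mathbb E[f_i(x,\omega)],\tag{1}$$

where $I=\{1,\dots,m\}$, $\omega$ is a random vector, and $X\subset\mathbb R^n$ is nonempty and compact. Its optimal value is denoted by $v^*$. For a multiplier $u$ in the unit simplex $\Gamma\subset\mathbb R^m$ and a controlling parameter $t>0$, the nonlinear Lagrange function is

$$G(x,u,t)=t\ln\sum_{i\in I}u_ie^{g_i(x)/t}.\tag{2}$$

He, Nie, and Wang [1] combined (2) with sample average approximation (SAA). Their main result [1, Theorem 8] builds on [2] and treats subproblems on a small ball around a Kuhn-Tucker (K-T) point. It assumes twice differentiability, linear independence, strict complementarity, and second-order sufficiency. The initial multiplier must be close to the optimal one, and $t$ must be below an unspecified threshold. The proof lets $N\to\infty$ first and $k\to\infty$ afterwards.

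The underlying iteration is an exponential multiplier method [3]. For convex programs, Tseng and Bertsekas [4] proved global convergence of its multipliers, together with a result for averaged primal iterates. For the quadratic method of multipliers, local convergence is known under second-order sufficiency alone [5]. It is also classical that, at a regular solution, the quadratic multiplier step needs twice the penalty that makes the subproblem locally convex [3]. Closest to our argument is Yu's work [6] on multiplicative algorithms for optimal design. There, monotonicity and the exclusion of boundary fixed points give sufficient conditions for global convergence of the exact iteration. Examples of two-cycles appear in [6, 7].

In this paper the factor two becomes an exact global criterion, which involves no derivatives. The update of [1] is left unchanged, and the results are as follows.

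1. Uniqueness of the minimizer of $G(\cdot,w,2t)$ for all $w\in\Gamma$ is necessary and sufficient for global convergence on all the shifted families $(g_i+b_i)$. When it fails, some shift produces a two-cycle (Theorem 8).
2. Under this condition, the sampled algorithm converges from every positive multiplier as $\min\{N,k\}\to\infty$. Under a quantitative form of the condition, an $O(1/k+e_N)$ bound holds at every iterate (Theorem 13).
3. In the local setting of [1], every positive initial multiplier is allowed. Linear independence and strict complementarity can be dropped if the strong second-order condition holds at each K-T multiplier. The threshold for $t$ is explicit (Theorem 12). Under the assumptions of [1], it is the largest one for which convergence survives all vanishing errors (Theorem 15).

Section 2 collects the assumptions and auxiliary results. Section 3 contains the convergence analysis. Section 4 treats sharpness, with examples, and Section 5 concludes.

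## 2. Preliminaries

We first fix the notation and assumptions, then give four lemmas, and finally recall the algorithm of [1].

Let $S(x,\delta)$ be the closed Euclidean ball of radius $\delta$ around $x$. For fixed $t$, put

$$d(u)=\min_{x\in X}G(x,u,t),\qquad \Delta(u)=v^*-d(u)\ge0,\qquad U^*=\{u\in\Gamma:\Delta(u)=0\}.$$

We write $u>0$ if all $u_i>0$, and then set $\ell(u)=1+\ln(1/\min_iu_i)$. With $h_i=e^{g_i/(2t)}$,

$$G(x,w,2t)=2t\ln\sum_iw_ih_i(x),\qquad G(x,u,t)=t\ln\sum_iu_ih_i(x)^2.$$

The $g_i$ are always assumed continuous on $X$. Thus $d$ is continuous, and the $h_i$ lie between two positive constants. The letters $c,C$ denote positive constants that may change from line to line. They never depend on the iterates, the initial multiplier, or the sample.

Each result below specifies which of the following assumptions it uses.

**(H1)** The sample $\omega^1,\omega^2,\dots$ consists of independent copies of $\omega$. Each $f_i$ is measurable in $\omega$, continuous on $X$ for almost every $\omega$, and dominated on $X$ by an integrable function of $\omega$.

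**(H2)** For every $w\in\Gamma$, the function $G(\cdot,w,2t)$ has exactly one minimizer $y_w$ on $X$.

**(H3)** Assumption (H2) holds, the $g_i$ are Lipschitz on $X$, and for some $\mu>0$,
$$G(y,w,2t)\ge G(y_w,w,2t)+\mu\|y-y_w\|^2\qquad(y\in X,\ w\in\Gamma).$$

**(H4)** The $g_i$ are $C^2$ near a point $x^*$. With $B=\{i:g_i(x^*)=F(x^*)\}$, the set of K-T multipliers
$$\Lambda=\Big\{u\in\Gamma:\ u_i=0\ (i\notin B),\ \sum_iu_i\nabla g_i(x^*)=0\Big\}$$
is nonempty. For every $u\in\Lambda$, the matrix $\sum_iu_i\nabla^2g_i(x^*)$ is positive definite on $\{y:\nabla g_i(x^*)^Ty=0\text{ whenever }u_i>0\}$.

Assumption (H1) is (A2)–(A3) of [1], together with the continuity of the sample functions used in the proofs there. Assumptions (A1) and (A4)–(A7) of [1] imply (H4), with $\Lambda=\{u^*\}$ and $u_i^*>0$ for $i\in B$. The growth in (H3) is equivalent to uniform quadratic growth of $\sum_iw_ih_i$.

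Under (H4), define

$$M_\sigma(u)=\sum_iu_i\Big(\nabla^2g_i(x^*)+\frac1\sigma\nabla g_i(x^*)\nabla g_i(x^*)^T\Big),$$

$$\hat t=\sup\{t>0:\ M_{2t}(u)\succ0\text{ for all }u\in\Lambda\}\in(0,\infty].\tag{3}$$

To see that $\hat t>0$, recall that if a symmetric matrix $H$ is positive definite on the kernel of $W\succeq0$, then $H+sW\succ0$ for large $s$ [3]. Apply this at the finitely many vertices of $\Lambda$ and use linearity in $u$.

The next definition covers both sampling errors and inexact minimization.

**Definition 1.** A *run with errors* $\varepsilon_k\ge0$ is a sequence $(x^{(k)},u^{(k)})\in X\times\Gamma$ such that

$$G(x^{(k)},u^{(k)},t)\le d(u^{(k)})+\varepsilon_k,\qquad u_i^{(k+1)}=\frac{u_i^{(k)}e^{q_i^{(k)}/t}}{\sum_ju_j^{(k)}e^{q_j^{(k)}/t}}$$

for some numbers $q_i^{(k)}$ with $|q_i^{(k)}-g_i(x^{(k)})|\le\varepsilon_k$. The run is *exact* if all $\varepsilon_k=0$, and *positive* if $u^{(0)}>0$. Every tail of a positive run is a positive run.

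**Lemma 2** (see [8, Theorem 7.48]). *Under (H1), the $g_i$ are continuous, and the averages $\widehat g_{N,i}=N^{-1}\sum_{j=1}^Nf_i(\cdot,\omega^j)$ satisfy, with probability one,*
$$e_N:=\max_{i\in I}\max_{x\in X}|\widehat g_{N,i}(x)-g_i(x)|\to0.$$

**Lemma 3** (Erdős–Szekeres). *Every sequence of $2^{2^m}+1$ vectors in $\mathbb R^m$ has a subsequence of three terms that is monotone in each coordinate.*

*Proof.* A real sequence of $p^2+1$ terms has a weakly monotone subsequence of $p+1$ terms [9]. Apply this to the $m$ coordinates in turn. □

**Lemma 4.** *Assume (H2), and let $p>1$ and $u\in\Gamma$. Then $\sum_iu_ih_i^p$ has a unique minimizer $x$ on $X$, and $x$ is the unique minimizer of $\sum_iu_ih_i(x)^{p-1}h_i(\cdot)$. Moreover, each of (H2) and (H3) remains true when $t$ is decreased.*

*Proof.* Let $z$ minimize $\sum_iu_iz_i^p$ over the compact convex hull of $h(X)$. By first-order optimality, $z$ minimizes $\langle w,\cdot\rangle$ over this hull, where $w_i=u_iz_i^{p-1}$. Write $z$ as a convex combination, with positive coefficients, of points $h(y_l)$. Every $y_l$ minimizes $\langle w,h(\cdot)\rangle$ on $X$. By (H2), all $y_l$ equal a single point $x$. Hence $z=h(x)$, and $x$ minimizes $\sum_iu_ih_i^p$.

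If $x'$ is another minimizer, strict convexity of $s^p$ gives $h_i(x')=z_i$ whenever $u_i>0$. Then $x'$ also minimizes $\langle w,h(\cdot)\rangle$, so $x'=x$. This proves (H2) for $t/p$. The assertion about (H3) follows from
$$h_i(y)^p-h_i(x)^p\ge p\,h_i(x)^{p-1}\big(h_i(y)-h_i(x)\big).\qquad\square$$

Taking $p=2$, we see that under (H2) the function $G(\cdot,u,t)$ has a unique minimizer $x(u)$. It is continuous in $u$ by compactness. The exact multiplier step is therefore the continuous map $(Tu)_i=u_ih_i(x(u))^2e^{-d(u)/t}$. The next lemma plays the role of the monotonicity theorem of [6].

**Lemma 5.** *Under (H2), $d(Tu)\ge d(u)$, with equality only if $Tu=u$. The set $\mathcal P=\{(x(u),d(u)):Tu=u\}$ is finite.*

*Proof.* Let $x=x(u)$, $y=x(Tu)$, and $Z=e^{d(u)/t}=\sum_iu_ih_i(x)^2$. By the Cauchy–Schwarz inequality and Lemma 4,
$$Ze^{d(Tu)/t}=\sum_iu_ih_i(x)^2h_i(y)^2\ge\Big(\sum_iu_ih_i(x)h_i(y)\Big)^2\ge Z^2.$$
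Equality in the last step forces $y=x$. Equality in the preceding step then makes $h_i(x)$ constant on the support of $u$, so $Tu=u$.

Let $u,u'$ be fixed points with the same support. On that support $g_i(x(u))=d(u)$, so $d(u')\le G(x(u),u',t)=d(u)$. By symmetry equality holds, and then $x(u')=x(u)$. Thus each support contributes at most one point to $\mathcal P$. □

We recall Algorithm 5 of [1], with its stopping test omitted. As in the analysis of [1], where $X=S(x^*,\delta)$, the subproblems are solved on $X$. Let $\widehat G_N$ be (2) with $\widehat g_{N,i}$ in place of $g_i$.

**Algorithm 6.**

*Step 1.* Fix $t>0$, $N$, and $\widehat u_N^{(0)}=u^{(0)}\in\Gamma$. Set $k=0$.

*Step 2.* Find a minimizer $\widehat x_N^{(k)}$ of $\widehat G_N(\cdot,\widehat u_N^{(k)},t)$ on $X$, and call the minimum $\widehat v_N^{(k)}$.

*Step 3.* Let $\widehat u_N^{(k+1)}\in\Gamma$ have components proportional to $\widehat u_{N,i}^{(k)}\exp\big(\widehat g_{N,i}(\widehat x_N^{(k)})/t\big)$.

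*Step 4.* Increase $k$ by one and repeat from Step 2.

Since $|\widehat G_N-G|\le e_N$, this is a run with errors $2e_N$, and

$$|\widehat v_N^{(k)}-v^*|\le\Delta(\widehat u_N^{(k)})+e_N.\tag{4}$$

## 3. The SAA Nonlinear Lagrange Algorithm and Its Global Convergence

We first show that (H2) is sufficient and necessary for the convergence of runs. We then derive the error bound and treat the local smooth case. The result for Algorithm 6 comes last.

**Theorem 7.** *If (H2) holds, then the following statements are true.*

*(i) Problem (1) has a unique solution $x^*$, and $U^*\ne\emptyset$.*

*(ii) For every $\gamma>0$ there are $\bar\varepsilon,K>0$ such that every positive run with errors at most $\bar\varepsilon$ satisfies*
$$\Delta(u^{(k)})+\|x^{(k)}-x^*\|+\operatorname{dist}(u^{(k)},U^*)\le\gamma\qquad\text{for all }k\ge K\ell(u^{(0)}).$$

*(iii) These three quantities tend to zero along every positive run with $\varepsilon_k\to0$.*

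*Proof.* We first prove (ii) for the term $\Delta$ alone. Write $d_k=d(u^{(k)})$, and measure pairs $(y,s)$ in the norm $\max\{\|y\|,|s|\}$.

(a) *A dichotomy.* For every $r>0$ there is $a(r)>0$ such that, whenever $\varepsilon_k,\varepsilon_{k+1}\le a(r)$, at least one of the following holds:

- $d_{k+1}\ge d_k+a(r)$;
- both $(x^{(k)},d_k)$ and $(x^{(k+1)},d_{k+1})$ are within $r$ of one point of $\mathcal P$.

Otherwise, take violating steps with $a\to0$ and pass to a limit $(x,u,x',u')$. Then $x=x(u)$, $u'=Tu$, $x'=x(u')$, and $d(u')\le d(u)$. Lemma 5 gives $u'=u$, so both pairs converge to the same point of $\mathcal P$. This is a contradiction.

(b) *Choice of constants.* Call $(y,s)\in\mathcal P$ *good* if $F(y)\le s$, and *bad* otherwise. A good point has $s=v^*$, since $s\le v^*\le F(y)$. Choose $r\in(0,\gamma/2)$ so small that distinct points of $\mathcal P$ are more than $2r$ apart, and every bad point $(y,s)$ has an index $i$ with

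$$g_i\ge s+5r\quad\text{on }X\cap S(y,r).\tag{5}$$

Let $\mathcal V$ be the finite set of second coordinates of points of $\mathcal P$. Choose a finite set $E\subset\mathbb R\setminus\mathcal V$ that meets $(v^*-\gamma,v^*-r)$ and every open interval of length $a(r)$ inside $[\min d,\max d]$. Take $0<r'<\operatorname{dist}(E,\mathcal V)$, and set $\bar\varepsilon=\min\{r,a(r),a(r')\}$.

(c) *No level in $E$ is crossed downwards.* By (a) with radius $r'$, each step either increases $d$ or has both of its values in an interval disjoint from $E$. Hence

$$e\in E,\ d_k>e\quad\Longrightarrow\quad d_j>e\ \text{ for all }j\ge k.\tag{6}$$

Call a step *long* if $d_{k+1}\ge d_k+a(r)$. A long step crosses a point of $E$, so there are at most $|E|$ long steps. The other steps form at most $|E|+1$ blocks of consecutive steps. By (a) and the separation of $\mathcal P$, each block stays within $r$ of a single point of $\mathcal P$. We call the block good or bad accordingly.

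(d) *Bad blocks are short.* During a bad block, the index in (5) satisfies
$$t\ln\big(u_i^{(k+1)}/u_i^{(k)}\big)\ge g_i(x^{(k)})-d_k-3\bar\varepsilon\ge r.$$
As $u_i^{(k)}\le1$, a bad block starting at time $j$ has at most $(t/r)\ell(u^{(j)})$ steps. The numbers $q_i^{(k)}$ are bounded, so $\ell(u^{(j)})\le\ell(u^{(0)})+Cj$. Thus the quantity $j+\ell(u^{(0)})$ grows by at most a constant factor across a bad block or a long step.

By (c), a good block therefore begins no later than time $K\ell(u^{(0)})$, for a constant $K$. At that time $d_k\ge v^*-r$. By (6), $\Delta(u^{(j)})<\gamma$ from then on.

(e) *Conclusion.* Exact positive runs exist and $\gamma$ is arbitrary, so $U^*\neq\emptyset$. For any $u\in U^*$ and any solution $x'$ of (1), we have $G(x',u,t)\le v^*=d(u)$, whence $x'=x(u)$. This proves (i) and shows that $x(u)=x^*$ on $U^*$.

By compactness, if $\Delta(u)$ and $G(x,u,t)-d(u)$ tend to zero, then $x\to x^*$ and $\operatorname{dist}(u,U^*)\to0$. Thus (ii) follows by applying (a)–(d) with a smaller $\gamma$. Applying (ii) to tails gives (iii). □

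We next show that (H2) is exactly the required condition. A *shift* of problem (1) replaces each $g_i$ by $g_i+b_i$, where $b\in\mathbb R^m$.

**Theorem 8.** *For continuous $g_i$ on compact $X$ and any $t>0$, the following statements are equivalent.*

*(i) Assumption (H2) holds.*

*(ii) For every shift, $x^{(k)}$ converges along every positive run with $\varepsilon_k\to0$.*

*(iii) For every shift, $x^{(k)}$ converges along every exact run with $u^{(0)}\in\Gamma$.*

*(iv) No shift has an exact run of period two with $x^{(0)}\ne x^{(1)}$.*

*Proof.* A shift only rescales the weights $w_i$ in (H2), so it preserves (H2). The assumption also passes to every subfamily of the $g_i$. A run is positive for the subfamily indexed by the support of $u^{(0)}$. Theorem 7 therefore shows that (i) implies (ii) and (iii). Clearly (iii) implies (iv).

To see that (ii) implies (iv), suppose that a cycle as in (iv) exists, with multiplier support $J$. Lower $b_i$ for $i\notin J$ until $g_i+b_i\le g_j+b_j-1$ on $X$ for all $j\in J$. This does not affect the cycle. Keep its points $x^{(k)}$, but start the multiplier update from a positive vector whose normalized restriction to $J$ is $u^{(0)}$. The normalized restrictions follow the cycle, and the mass outside $J$ tends to zero. By uniform continuity of $G$ and $d$, we obtain a positive run with vanishing errors, and $x^{(k)}$ does not converge.

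It remains to show that (iv) implies (i). Suppose that $x\ne x'$ both minimize $\sum_iw_ih_i$, with minimum $Y$. Define

$$b_i=-\frac{g_i(x)+g_i(x')}2,\qquad u_i=\frac{w_ih_i(x')}Y,\qquad u_i'=\frac{w_ih_i(x)}Y.$$

Then $u,u'\in\Gamma$, and for every $y\in X$,

$$\sum_iu_ie^{(g_i(y)+b_i)/t}=\frac1Y\sum_iw_i\frac{h_i(y)^2}{h_i(x)}\ge\frac1Y\sum_iw_i\big(2h_i(y)-h_i(x)\big)\ge1.\tag{7}$$

Equality holds at $y=x$. So $x$ solves the shifted subproblem at $u$, and the update is $u_ih_i(x)/h_i(x')=u_i'$. By symmetry, $x'$ solves the subproblem at $u'$, and the update returns $u$. Hence (iv) fails. □

**Remark 9.** Equality in (7) determines $h_i(y)$ on the support of $w$, so the multiplier cycle does not depend on how ties are broken. If $g_i(x)\ne g_i(x')$ for some $i$ with $w_i>0$, the cycle also gives a wrong value. Its subproblem values equal $0$, while the shifted optimal value is positive. Indeed, $g_i(y)+b_i\le0$ for all $i$ would imply $\sum_iw_ih_i(y)\le\sum_iw_i\sqrt{h_i(x)h_i(x')}<Y$.

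For the error bound, let $\operatorname{KL}(z,u)=\sum_iz_i\ln(z_i/u_i)$. We shall use Pinsker's inequality $\|z-u\|_1^2\le2\operatorname{KL}(z,u)$.

**Lemma 10.** *Under (H3), there are $c_0,r_0,C_1>0$ and $C_0\ge1$ with the following property. Put $\Phi_z(u)=\operatorname{KL}(z,u)+C_1\Delta(u)$. Every step from $u=u^{(k)}>0$ to $u^+=u^{(k+1)}$ with $\varepsilon=\varepsilon_k\le1$ satisfies*

$$\|x^{(k)}-x^*\|^2\le C_0(\Delta(u)+\varepsilon),\tag{8}$$

$$\Delta(u^+)\le\Delta(u)+C_0\varepsilon,\tag{9}$$

*and, for every $z\in\Gamma$ with $\|z-u\|_1\le r_0$,*

$$\Phi_z(u^+)\le\Phi_z(u)-c_0\Delta(u)+C_0(\Delta(z)+\varepsilon).\tag{10}$$

*Proof.* (a) Let $x=x(u)$ and $Z=e^{d(u)/t}$. Lemma 4 and (H3) give, for all $y\in X$,

$$\sum_iu_ih_i(x)h_i(y)\ge Z+c\|y-x\|^2.\tag{11}$$

Since $h_i(y)^2\ge2h_i(x)h_i(y)-h_i(x)^2$, it follows that $G(y,u,t)-d(u)\ge c\|y-x\|^2$. Taking $y=x^{(k)}$ and $y=x^*$ yields $\|x^{(k)}-x\|^2\le C\varepsilon$ and $\|x^*-x\|^2\le C\Delta(u)$. This proves (8).

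(b) Put
$$\rho_i=e^{q_i^{(k)}/(2t)},\qquad\widetilde Z=\sum_iu_i\rho_i^2,\qquad s_i=\ln\frac{u_i^+}{u_i}=\ln\frac{\rho_i^2}{\widetilde Z},\qquad V=\sum_iu_is_i^2.$$
The $s_i$ are uniformly bounded, and $|t\ln\widetilde Z-d(u)|\le2\varepsilon$. We have $|\rho_i-h_i(x^{(k)})|\le C\varepsilon$, and hence $|\rho_i-h_i(x)|\le C\sqrt\varepsilon$. Inequality (11) at $x^{(k)}$ gives $\sum_iu_i\rho_ih_i(x)\ge Z-C\varepsilon$.

Now take $y=x(u^+)$ and write $\zeta_i=h_i(y)-h_i(x)$. Then
$$\begin{aligned}\sum_iu_i\rho_ih_i(y)&=\sum_iu_i\rho_ih_i(x)+\sum_iu_ih_i(x)\zeta_i+\sum_iu_i(\rho_i-h_i(x))\zeta_i\\&\ge Z-C\varepsilon+c\|y-x\|^2-C\sqrt\varepsilon\,\|y-x\|\\&\ge Z+\tfrac c2\|y-x\|^2-C\varepsilon.\end{aligned}$$
Let $\operatorname{Var}$ denote the variance over $i$ with weights $u_i$. Using $a^2\ge Z^2+2Z(a-Z)$, we obtain
$$\widetilde Ze^{d(u^+)/t}=\sum_iu_i\big(\rho_ih_i(y)\big)^2\ge Z^2+c\|y-x\|^2+\operatorname{Var}(\rho_ih_i(y))-C\varepsilon.$$
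On the other hand,
$$V\le C\operatorname{Var}(\rho_i^2)\le C\big(\operatorname{Var}(\rho_ih_i(y))+\|y-x\|^2+\varepsilon\big).$$
Since $|\widetilde Z-Z|\le C\varepsilon$, these estimates give $e^{d(u^+)/t}-e^{d(u)/t}\ge cV-C\varepsilon$. By the mean value theorem,

$$cV\le\Delta(u)-\Delta(u^+)+C\varepsilon.\tag{12}$$

In particular, (9) holds.

(c) Boundedness of the $s_i$ gives
$$\operatorname{KL}(z,u)-\operatorname{KL}(z,u^+)=\sum_iz_is_i\ge\sum_iz_i(e^{s_i}-1)-C\sum_iz_is_i^2.$$
Because $G(x^{(k)},z,t)\ge d(z)$, the first sum on the right satisfies
$$\sum_iz_i(e^{s_i}-1)\ge\ln\sum_iz_ie^{s_i}\ge\frac{\Delta(u)-\Delta(z)-3\varepsilon}t.$$
To bound the second sum, let $B$ be the active set at $x^*$. For $i\in B$,
$$|ts_i|\le|g_i(x^{(k)})-g_i(x^*)|+\Delta(u)+3\varepsilon,$$
so $s_i^2\le C(\Delta(u)+\varepsilon)$ by (8). Moreover, $d(z)\le G(x^*,z,t)\le v^*-c\sum_{i\notin B}z_i$. Therefore
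$$\sum_iz_is_i^2\le V+C\|z-u\|_1(\Delta(u)+\varepsilon)+C\Delta(z).$$
Bounding $V$ by (12) and taking $r_0$ small gives (10), with $c_0=1/(2t)$. □

Inequality (9) allows the error to increase at every step, and we must show that these increases cannot accumulate. We use earlier iterates as comparison points, an idea from Shamir and Zhang [10], whose bounds lose a logarithm. Beretta et al. [11] showed that this loss disappears in fixed dimension for the Euclidean subgradient method. Here Lemma 3 removes it in the entropic geometry.

**Theorem 11.** *If (H3) holds, there are $\bar\varepsilon,C>0$ such that every positive run with errors at most $\bar\varepsilon$ satisfies, for all $k\ge1$,*

$$\Delta(u^{(k)})+\|x^{(k)}-x^*\|^2\le C\Big(\frac{\ell(u^{(0)})}k+\max_{\lfloor k/2\rfloor\le j\le k}\varepsilon_j\Big).\tag{13}$$

*Along every positive run with $\sum_k\varepsilon_k<\infty$, the multipliers converge to a single point of $U^*$.*

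*Proof.* Write $\Delta_j=\Delta(u^{(j)})$ and $\kappa=r_0^2/16$. The set
$$\{u\in\Gamma:\Phi_z(u)<\kappa\text{ for some }z\in U^*\}$$
is relatively open and contains $U^*$. It therefore contains $\{\Delta\le\gamma\}$ for some $\gamma>0$. Take $\bar\varepsilon$ and $K$ from Theorem 7 for this $\gamma$, with $\bar\varepsilon\le\min\{1,\kappa/C_0\}$. The left side of (13) is bounded, so we may assume that $\lfloor k/2\rfloor\ge K\ell(u^{(0)})$.

(a) *One recent iterate is accurate.* Let $\varepsilon$ be the maximum in (13). Let $L$ be the largest integer with $L\le\lceil k/2\rceil$ and $C_0\varepsilon L\le\kappa$. Then $L\ge1$ and $1/L\le C(1/k+\varepsilon)$.

Choose $z\in U^*$ with $\Phi_z(u^{(k-L)})<\kappa$. Induction using (10) and Pinsker's inequality gives
$$\Phi_z(u^{(j)})\le2\kappa,\qquad\|z-u^{(j)}\|_1\le r_0/2\qquad(k-L\le j\le k).$$
Any two multipliers in this window are thus within $r_0$ of each other. Summing (10) gives $c_0\sum_{j=k-L}^{k-1}\Delta_j\le2\kappa$. So some $j$ in the window has
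$$\Delta_j\le\eta:=\frac{2\kappa}{c_0L}+2C_0\varepsilon.$$

(b) *The last iterate is accurate.* Put $R=3+4C_0/c_0$ and $\nu=2^{2^m}$, and suppose that $\Delta_k>R^\nu\eta$. For $p=0,\dots,\nu$, let $j_p<k$ be the last index in the window with $\Delta_{j_p}\le R^p\eta$. By (9) and $C_0\varepsilon\le\eta/2$,

$$\Delta_j>R^p\eta/2\qquad(j_p\le j\le k).\tag{14}$$

As $R>2$, both $j_p$ and $\Delta_{j_p}$ increase strictly with $p$.

By Lemma 3, there are $p<p'<p''$ such that $u^{(j_p)},u^{(j_{p'})},u^{(j_{p''})}$ is monotone in each coordinate. Put $w=u^{(j_p)}$. Each summand of
$$\operatorname{KL}(w,u)=\sum_i\big(w_i\ln(w_i/u_i)-w_i+u_i\big)$$
increases as $u_i$ moves away from $w_i$. Consequently,

$$\Phi_w(u^{(j_{p''})})>\Phi_w(u^{(j_{p'})}).\tag{15}$$

For $j_{p'}\le j<j_{p''}$, however, (14) gives
$$c_0\Delta_j\ge c_0R^{p+1}\eta/2\ge2C_0R^p\eta\ge C_0(\Delta(w)+\varepsilon).$$
By (10), $\Phi_w$ does not increase during these steps, which contradicts (15). Hence $\Delta_k\le R^\nu\eta$, and (13) follows from (8).

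(c) *Summable errors.* By Theorem 7, the multipliers have a cluster point $z\in U^*$, and $\Phi_z(u^{(k)})\to0$ along a subsequence. For large $k$ in this subsequence, induction using (10) and Pinsker's inequality gives
$$\Phi_z(u^{(j)})\le\Phi_z(u^{(k)})+C_0\sum_{l\ge k}\varepsilon_l\qquad(j\ge k).$$
Thus $u^{(j)}\to z$. □

We now turn to the local setting of [1]. Part (a) of the next proof uses the curvature of a small ball in the manner of Polyak's convexity principle [12].

**Theorem 12.** *Assume (H4), and let $0<t_1<\hat t$. There is $\delta_1>0$ such that, for $0<\delta\le\delta_1$, $X=S(x^*,\delta)$, and $0<t\le t_1$, all conclusions of Theorems 7 and 11 hold, with solution $x^*$ and $U^*=\Lambda$.*

*Proof.* (a) *The active subfamily satisfies (H3).* Let $\Gamma_B$ be the face of $\Gamma$ supported on $B$. With $\sigma=2t_1$, define
$$\psi_w(x)=\sigma\sum_{i\in B}w_ie^{(g_i(x)-F(x^*))/\sigma}\qquad(w\in\Gamma_B).$$
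Then $\nabla\psi_w(x^*)=\sum_iw_i\nabla g_i(x^*)$ and $\nabla^2\psi_w(x^*)=M_\sigma(w)$. By (3) and compactness, there are a relatively open neighborhood $O$ of $\Lambda$ in $\Gamma_B$ and constants $\delta_0,\mu,L_2,\alpha>0$ such that:

- $\nabla^2\psi_w\succeq\mu\,\mathrm{Id}$ on $S(x^*,\delta_0)$ for $w\in O$;
- $\|\nabla^2\psi_w\|\le L_2$ on $S(x^*,\delta_0)$ for all $w\in\Gamma_B$;
- $\|\nabla\psi_w(x^*)\|\ge\alpha$ for $w\in\Gamma_B\setminus O$.

Let $\delta\le\min\{\delta_0,\alpha/(3L_2)\}$. For $w\in O$, strong convexity gives uniform quadratic growth on $X$.

For $w\notin O$, we have $\|\nabla\psi_w\|\ge2L_2\delta$ on $X$. A minimizer $y$ therefore lies on the boundary sphere, and $\nabla\psi_w(y)=-\lambda(y-x^*)$ with $\lambda\ge2L_2$. Every $x\in X$ satisfies $-2\langle y-x^*,x-y\rangle\ge\|x-y\|^2$. Taylor's formula gives
$$\psi_w(x)-\psi_w(y)\ge\frac{\lambda-L_2}2\|x-y\|^2\ge\frac{L_2}2\|x-y\|^2.$$
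Thus $(g_i)_{i\in B}$ satisfies (H3) at $t_1$. By Lemma 4, it does so at every $t\le t_1$.

(b) *The solution and multipliers.* For $u\in\Lambda$, the point $x^*$ is the unique minimizer of $\psi_u$ on $X$. The power mean inequality gives
$$F(x)\ge G(x,u,t)\ge G(x,u,\sigma)\ge F(x^*),$$
and the last inequality is strict if $x\ne x^*$. Hence $x^*$ is the unique solution, and $\Lambda\subset U^*$.

Conversely, let $u\in U^*$. Then $G(x^*,u,t)=v^*=d(u)$. So $u$ is supported on $B$, and $x^*$ is an interior minimizer of $G(\cdot,u,t)$. Therefore $u\in\Lambda$. The same reasoning applies to the active subfamily.

(c) *The inactive indices.* Shrink $\delta_1$ so that, for some $\beta>0$, we have $g_i\le g_j-3\beta$ on $X$ for $i\notin B$ and $j\in B$. Consider a positive run with errors at most $\beta$. Let $\widetilde u^{(k)}\in\Gamma_B$ be the normalized restriction of $u^{(k)}$ to $B$, and put
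$$\theta_k=\sum_{i\notin B}u_i^{(k)}\Big/\sum_{i\in B}u_i^{(k)}.$$
The update gives $\theta_k\le\exp(\ell(u^{(0)})-\beta k/t)$. For all $x\in X$,
$$0\le G(x,u^{(k)},t)-G(x,\widetilde u^{(k)},t)+t\ln(1+\theta_k)\le t\theta_k.$$
It follows that $(x^{(k)},\widetilde u^{(k)})$ is a positive run for the active subfamily, with errors $\varepsilon_k+t\theta_k$. Also $\|u^{(k)}-\widetilde u^{(k)}\|_1\le2\theta_k$ and $|d(u^{(k)})-d(\widetilde u^{(k)})|\le t\theta_k$.

Given any tolerance $\varepsilon'>0$, there is $k_0\le C\ell(u^{(0)})$ such that
$$t\theta_k\le\varepsilon'e^{-\beta(k-k_0)/t}\quad(k\ge k_0),\qquad\ell(\widetilde u^{(k_0)})\le C\ell(u^{(0)}),$$
where $\ell(\widetilde u^{(k_0)})$ is computed on $B$. Apply Theorems 7 and 11 to the restricted run starting at $k_0$. The added errors are summable, and for $k\ge2k_0$ they contribute $O(1/k)$ to (13). For $k<2k_0$, (13) follows from boundedness. All the conclusions thus pass to the original run. □

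We can now state the main result for the sampled algorithm.

**Theorem 13.** *Assume (H1).*

*(i) Suppose that (H2) holds, or that we are in the setting of Theorem 12. With probability one, for every $u^{(0)}>0$, Algorithm 6 satisfies*
$$\widehat x_N^{(k)}\to x^*,\qquad\widehat v_N^{(k)}\to v^*,\qquad\operatorname{dist}(\widehat u_N^{(k)},U^*)\to0\qquad\text{as }\min\{N,k\}\to\infty.$$
*The same limits hold as $k\to\infty$ if iteration $k$ uses the first $N_k$ sample points, for any sequence $N_k\to\infty$.*

*(ii) Suppose that (H3) holds, or that we are in the setting of Theorem 12. There is a deterministic constant $C$ such that, with probability one, for all $u^{(0)}>0$ and all $N,k\ge1$,*

$$|\widehat v_N^{(k)}-v^*|+\|\widehat x_N^{(k)}-x^*\|^2\le C\Big(\frac{\ell(u^{(0)})}k+e_N\Big).\tag{16}$$

*Proof.* The iterates form a run with errors $2e_N$, or $2e_{N_k}$ for growing samples. Statement (i) follows from Lemma 2, Theorems 7 and 12, and (4).

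If $2e_N\le\bar\varepsilon$, statement (ii) follows from (13) and (4). If $2e_N>\bar\varepsilon$, it follows from (4) and the boundedness of $\Delta$ and $X$, after enlarging $C$. □

**Remark 14.** Under the assumptions of [1], $U^*=\{u^*\}$. Theorem 13 then gives convergence to the K-T pair $(x^*,u^*)$, as in [1, Theorem 8], for every positive start, every $t<\hat t$, and every relation between $N$ and $k$.

Outside the local setting, let $X$ be convex. Then (H2) holds if the functions $e^{g_i/(2t)}$ are strictly convex, and (H3) holds if they are strongly convex and Lipschitz. In particular, nonsmooth strictly convex problems satisfy (H2) for every $t>0$. No convexity or differentiability of the sample functions is needed.

## 4. Sharpness and Examples

We first show that $\hat t$ is the exact threshold for every problem satisfying the assumptions of [1], in the sense of runs with vanishing errors. Three examples, solved analytically, then concern Algorithm 6 itself.

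**Theorem 15.** *Assume (H4), with $\Lambda=\{u^*\}$ and $u_i^*>0$ for $i\in B$. Let $\hat t<t<2\hat t<\infty$, and let $X=S(x^*,\delta)$ with $\delta$ sufficiently small. Then $u^*$ is an unstable fixed point of the exact iteration on $\Gamma_B$. Moreover, there is a positive run with $\varepsilon_k\to0$ and $u^{(k)}\not\to u^*$.*

*Proof.* Apply part (a) of the proof of Theorem 12 with $t_1=t/2$. It shows that $x(u)$ and $T$ are well defined and continuous on $\Gamma_B$, with $x(u^*)=x^*$.

Let $A$ have rows $\nabla g_i(x^*)^T$ for $i\in B$. Put $D=\operatorname{diag}(u_i^*)_{i\in B}$, $W=A^TDA$, and $M=M_t(u^*)\succ0$. Near $u^*$, the point $x(u)$ solves
$$\sum_{i\in B}u_ie^{(g_i(x)-v^*)/t}\nabla g_i(x)=0.$$
By the implicit function theorem, $x(\cdot)$ and $T$ are $C^1$ there. For $\sum_i\eta_i=0$,
$$x'(u^*)\eta=-M^{-1}A^T\eta,\qquad T'(u^*)\eta=\eta-t^{-1}DAM^{-1}A^T\eta.$$

By (3), $M_{2\hat t}(u^*)$ has a null vector $y_0\ne0$. Since $M\succ0$, we have $y_0^TWy_0>0$. As $t>\hat t$, the quadratic form of $M_{2t}(u^*)=M-W/(2t)$ is negative at $y_0$. Hence $Wy=\lambda tMy$ for some $y\ne0$ and $\lambda>2$. The vector $\eta=DAy$ is nonzero, has coordinate sum zero, and satisfies $T'(u^*)\eta=(1-\lambda)\eta$.

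A fixed point of a finite-dimensional $C^1$ map is unstable if the derivative has an eigenvalue of modulus greater than one [13]. So there are $r>0$ and points $z^j\to u^*$ in $\Gamma_B$ whose exact orbits leave the $r$-neighborhood of $u^*$.

We construct the required run first for the active subfamily. If one of its exact positive runs does not converge to $u^*$, take that run. Otherwise, proceed as follows for successive large $j$:

- Follow the exact iteration until $\|Tu^{(k)}-u^*\|<1/j$.
- Add $t\ln\big(z_i^j/(Tu^{(k)})_i\big)$ to $q_i^{(k)}$, so that $u^{(k+1)}=z^j$.
- Follow the exact iteration until it leaves the $r$-neighborhood.

The errors tend to zero, and the multipliers do not converge to $u^*$. Finally, give the inactive indices positive initial weights, as in the proof of Theorem 8. Their mass tends to zero, so the errors still vanish. □

**Example 1 (the threshold).** Let $X=[-\delta,\delta]$ with $0<\delta\le1/2$, let $\mathbb E\omega=0$, and set
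$$f_1=\ln(1+x)+\omega,\qquad f_2=\ln(1-x)+\omega.$$
After a smooth extension outside $[-1/2,1/2]$, all assumptions of [1] hold at $x^*=0$, $u^*=(1/2,1/2)$. Here $M_\sigma(u^*)=-1+1/\sigma$, so $\hat t=1/2$. The noise cancels from the iterates.

Let $1/2\le t<1$, and put
$$\lambda_k=\ln\frac{u_1^{(k)}}{u_2^{(k)}},\qquad\alpha=\ln\frac{1+\delta}{1-\delta},\qquad\alpha'=\frac{1-t}t\,\alpha\le\alpha.$$
At the solution of the subproblem, $\xi_k=\ln\frac{1+x^{(k)}}{1-x^{(k)}}$ is the projection of $-t\lambda_k/(1-t)$ onto $[-\alpha,\alpha]$. The update is $\lambda_{k+1}=\lambda_k+\xi_k/t$.

If $|\lambda_k|\le\alpha'$, then $|\lambda_{k+1}|=t|\lambda_k|/(1-t)\in[|\lambda_k|,\alpha]$. If $\alpha'<|\lambda_k|\le\alpha$, then $|\lambda_{k+1}|=\alpha/t-|\lambda_k|\in[\alpha',\alpha]$. Hence, for every $N$, Algorithm 6 fails to converge to $(x^*,u^*)$ whenever $0<|\lambda_0|\le\alpha$. This includes the endpoint $t=\hat t$ and starts arbitrarily close to $u^*$.

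**Example 2 (the exponent of $e_N$).** Let $m=1$, $X=[-1,1]$, and $f_1=x^2+\omega|x|^a$. Here $0<a<1$, and $\omega=\pm1$ with equal probabilities. Assumptions (H1) and (H3) hold, and $e_N=|\bar\omega_N|$, where $\bar\omega_N$ is the sample mean. With probability one, $\bar\omega_N<0$ infinitely often, and then
$$|\widehat x_N^{(k)}-x^*|^2=(ae_N/2)^{2/(2-a)}.$$
Since $a$ may be arbitrarily small, $e_N$ in (16) cannot be replaced by $e_N^p$ for any $p>1$.

**Example 3 (the exponent of $k$).** Let $X=[0,1]$, $t=1/2$, and $1<a<2$. Take the deterministic functions $f_i=\ln h_i$, where
$$h_1=1+x^2,\qquad h_2=1+x^2-x^a.$$
Then $x^*=0$, and $\sum_iw_ih_i$ has the minimizer $y_w=(aw_2/2)^{1/(2-a)}$. For $w_2>0$, the substitution $x=y_ws$ turns this sum into $1+y_w^2\varphi(s)$, with $\varphi(s)=s^2-(2/a)s^a$. On $[0,\infty)$, the function $\varphi$ has a unique nondegenerate minimum at $1$ and grows quadratically at infinity. Hence (H3) holds, the case $w_2=0$ being immediate.

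For a positive start, put $z_k=u_2^{(k)}/u_1^{(k)}$ and $b=a/(2-a)$. The update reads
$$z_{k+1}=z_k\Big(1-\frac{(x^{(k)})^a}{1+(x^{(k)})^2}\Big)^2.$$
So $z_k$ decreases, and Lemma 4 gives $(x^{(k)})^a\asymp z_k^b$. Therefore $z_{k+1}^{-b}-z_k^{-b}\asymp1$, and $|x^{(k)}-x^*|^2\asymp k^{-2/a}$. Since $a$ may be arbitrarily close to $2$, the term $1/k$ in (16) cannot be replaced, under (H3), by $1/k^p$ for any $p>1$.

**Remark 16.** Example 3 concerns the whole class (H3). Under the stronger assumptions of [1], the exact iteration converges locally at a linear rate for small $t$ [2]. What (16) adds in that case is a bound for the sampled iterates that holds for all starts and all $N$ and $k$.

## 5. Conclusions

On a compact set, global convergence of the nonlinear Lagrange iteration for all constant shifts is characterized by unique solvability of the subproblem with doubled parameter. This condition gives convergence of the SAA algorithm with no coupling between sample size and iteration number. Its quantitative form gives an error bound with sharp exponents. Near a K-T point satisfying (H4), the same results hold from every positive multiplier for all $t$ below the threshold (3).

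The constants obtained here rest on compactness and on Lemma 3, and they can grow very quickly with $m$. Finding their true dependence on $m$, and treating unbounded sets $X$, are left open.
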